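\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hip}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{On the distribution of fully-distributed composite tests in large sensor networks with arbitrary spatial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the L-MP detector, which adds the local log-likelihood ratios of $N$ sensors with $L$ measurements each. Maya and Rey Vega showed that, for a fixed network and a weak signal, it is asymptotically distributed as the squared norm of a Gaussian vector. We determine how large the network can be for this law to hold. The marginal distributions belong to general smooth parametric families, and the dependence between sensors is arbitrary. Our bounds are non-asymptotic and involve only an effective dimension $r$, which is at most of order $N$. The law holds when $r=o(L)$, and this range is sharp. Beyond it, an additional Gaussian term appears. We identify this term and obtain a law that needs no weak signal condition and that, under the null hypothesis, is valid up to $r=o(L^2)$, apart from a tail factor. The nodes can remove the term with no extra communication. The corrected statistic follows the original law under both hypotheses when $r=o(L^2/b_L^4)$, where $b_L$ is the size of the largest of $L$ local scores. Finally, for scalar families with regular tails, we prove that no statistic chosen without knowledge of the dependence, even a centralized one, follows that law for larger networks.
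\end{abstract}

\section{Introduction}
A wireless sensor network without a fusion center has to reach its decisions through messages between neighbors. These messages are costly, which favors detectors that are sums of locally computed terms. The L-MP statistic of Maya and Rey Vega \cite{MRV} is of this kind. Every node computes a generalized likelihood ratio from its own data, and one consensus run adds the logarithms.

To set the threshold and predict the detection probability, one needs the distribution of this sum. The main result of \cite{MRV}, Lemma 1 there, gives it when the number of nodes $N$ is fixed, the number of measurements per node $L$ tends to infinity, and the signal is weak. In practice $N$ is often comparable to $L$ or larger; one of the experiments in \cite{MRV} has $N=100$ and $L=110$. The approximation errors of the individual nodes then accumulate, and with dependent sensors they can do so coherently.

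\subsection{Previous results in the literature}
The L-MP is a composite likelihood ratio, and the weighted chi-square limit of such ratios in fixed dimension is classical \cite{Kent,VRF}. Full likelihood ratios in growing dimension are treated in \cite{Portnoy,He}, among many others. A sum of marginal likelihood ratios for Gaussian means is studied in \cite{HTG}.

Much more is known when the statistic is exactly the squared norm of a sample mean \cite{XZW,FK,NSSU,Zhilova}. For the L-MP this happens when testing Gaussian means with known variances. The closest result is that of Naumov, Samsonov, Spokoiny and Ulyanov \cite{NSSU}. With $r=(\tr\Sigma)^2/\tr\Sigma^2$, fourth moments and a condition on the spectrum of the covariance matrix $\Sigma$, they obtain errors of order $r/L$ for centered balls and $\sqrt{r/L}$ for moderately shifted ones. Extending an example of Fang and Koike \cite{FK}, they also show that $r=o(L)$ is necessary for uniform convergence.

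In tests for means it is also well known that removing the diagonal terms of the squared norm helps in high dimension \cite{BS,CQ}. The resulting degenerate U-statistics have been compared with Gaussian quadratic forms under moment conditions on the joint distribution \cite{XZW,WX,Huang}, and with optimal rates for a fixed kernel \cite{LLSSX}. These results do not cover a sum of general likelihood ratios. Its non-quadratic terms must be controlled jointly, and they can be strongly correlated across sensors even when the scores are uncorrelated.

\subsection{Contributions and results}
We impose regularity conditions on each sensor separately and none on their dependence. Our results are the following.
\begin{enumerate}
\item The law of \cite{MRV} holds when $r=o(L)$. Under a mild spectral condition the error is $O(\sqrt{r/L})$. The range and the rate are both sharp (Theorems \ref{th:main} and \ref{th:lower}).
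\item After a local correction, the same law holds when $r=o(L^2/b_L^4)$, with error $O(b_Lr^{1/4}/\sqrt L)$ under the spectral condition. For bounded scores $b_L$ is bounded, so the admissible network size is squared (Theorem \ref{th:main}).
\item We find the law of the uncorrected statistic beyond $r=o(L)$, with no weak signal condition. It gives a necessary and sufficient condition, network by network, for the null law of \cite{MRV} (Theorem \ref{th:second} and Corollary \ref{cor:iff}).
\item For scalar families with regular tails, no statistic that is chosen without knowledge of the dependence can improve on the size $L^2/b_L^4$ (Theorem \ref{th:lower} and Corollary \ref{cor:size}).
\end{enumerate}
Item 1 carries over to general likelihoods what is known for squared norms. For Gaussian means, \cite{NSSU} gives a better rate under the null hypothesis and uses a weaker spectral condition. Items 2--4 are the main contribution and, to our knowledge, are new. They concern a range in which the approximation of \cite{MRV,FK,NSSU} can fail. We need four derivatives of the marginal log-likelihoods, where \cite{MRV} asks for two.

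Several tools come from earlier work. The cubic expansion of a single likelihood ratio goes back to Lawley \cite{Lawley}. Our correction is a trace of White's information matrix statistic \cite{White}, which Chesher \cite{Chesher} interpreted as a score for heterogeneity. The symmetrization of characteristic functions is from \cite{Gotze,BG}, and the splitting of a remainder over blocks is from \cite{LLSSX}. The use of rare events in impossibility proofs goes back to \cite{BahSav}.

Sections II and III define the model and the statistics. Section IV contains the results, Section V applies them to spectrum sensing, and Section VI concludes. The theorems are proved in the appendices.

\subsubsection*{Notation}
$\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix or tensor, and $\|\cdot\|_F$ is the Frobenius norm. For random variables, $\|X\|_q=(\Ex|X|^q)^{1/q}$ and
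\[
\D(X,Y)=\sup_{u\in\R}|\prob(X\le u)-\prob(Y\le u)|.
\]
A bound on $\D$ therefore controls the error in the false alarm or miss-detection probability at every threshold. For a covariance matrix $\Gamma$ with eigenvalues $\gamma_1\ge\gamma_2\ge\dots$, we put $\Lambda(\Gamma)=(\sum_{j\ge7}\gamma_j^2)^{1/2}$. This is the Frobenius distance from $\Gamma$ to the matrices of rank at most six. Positive constants $c,C$ may change from line to line. Unless otherwise stated, they depend only on the constant $K$ below.

\section{Model}
The network measurements $z_l=(z_1(l),\dots,z_N(l))$, $l\in[1:L]$, are independent and identically distributed (iid) in time. The marginal density (PDF) at node $k$, with respect to any dominating measure, is $p_k(\cdot;\theta_k)$ with $\theta_k\in\Theta_k\subset\R^{M_k}$. The joint distribution of $z_l$ is any distribution with these marginals. Let $P=\sum_kM_k$, and let $\theta^*=(\theta^*_1,\dots,\theta^*_N)$ be the true parameter. For a known $\theta^0$, the test is
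\[
\Hip_0:\theta^*=\theta^0,\qquad \Hip_1:\theta^*\neq\theta^0.
\]
Expectations are taken under the true distribution. Write $\ell_k=\log p_k$, let $J_k(\theta)$ be the Fisher information of $p_k$, and put $J_k=J_k(\theta_k^*)$. Let $\hat\theta_k$ be a measurable maximizer of $\sum_l\ell_k(z_k(l);\theta)$ over $\Theta_k$, and define
\[
W_k(\theta)=2\sum_{l=1}^L\big[\ell_k(z_k(l);\hat\theta_k)-\ell_k(z_k(l);\theta)\big].
\]
We assume throughout that, for some $K\ge1$, every node satisfies the following conditions.
\begin{itemize}
\item[A1)] $M_k\le K$, and $\Theta_k$ contains the ball $\|\theta-\theta_k^*\|\le1/K$. On this ball $\ell_k(z;\cdot)$ is four times continuously differentiable. Its derivatives of orders one to four are bounded by $B_k(z)$, where $\Ex B_k^4\le K$.
\item[A2)] At $\theta_k^*$, $\Ex\nabla\ell_k=0$ and $J_k=\Ex\nabla\ell_k\nabla\ell_k^T=-\Ex\nabla^2\ell_k\succeq I/K$.
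\item[A3)] $L^2\Ex\|\hat\theta_k-\theta_k^*\|^4\le K$ and $\Ex W_k(\theta_k^*)^2\le K$.
\end{itemize}
Condition A3 is a quantitative form of consistency for one sensor. Section \ref{sec:examples} gives sufficient conditions for it.

Let $x_k(l)=J_k^{-1/2}\nabla\ell_k(z_k(l);\theta^*_k)$ be the standardized scores, and stack them into $x(l)\in\R^P$. Define
\begin{equation}
\Sigma=\Ex\,x(1)x(1)^T,\qquad r=\frac{P^2}{\|\Sigma\|_F^2},\qquad b_L=\max_k\Big\|\max_{l\le L}\|x_k(l)\|\Big\|_4 .
\end{equation}
Under $\Hip_i$, $\Sigma$ is the matrix $\Sigma_{\text{MP},i}$ of \cite{MRV}. Its diagonal blocks are identity matrices, so $\tr\Sigma=P$ and $1\le r\le P\le KN$. Also, $1\le b_L\le CL^{1/4}$.

\section{Statistics under study}
\subsection{The L-MP statistic}
On the logarithmic scale, the statistic of \cite{MRV} is
\begin{equation}
T\equiv2\log T_{\text{L-MP}}=\sum_{k=1}^NW_k(\theta_k^0).
\end{equation}
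Lemma 1 of \cite{MRV} states that, for fixed $N$ and $\|\theta^*-\theta^0\|=O(L^{-1/2})$, it is asymptotically distributed as
\begin{equation}\label{eq:law}
\|g+\mu\|^2,\qquad g\sim\N(0,\Sigma),\qquad \mu_k=\sqrt L\,J_k(\theta_k^0)^{1/2}(\theta_k^*-\theta_k^0).
\end{equation}

\subsection{A locally corrected statistic}
Define
\begin{equation}
d_k(z;\theta)=\tr\big[J_k(\theta)^{-1}(\nabla\ell_k\nabla\ell_k^T+\nabla^2\ell_k)(z;\theta)\big]
=\frac{\tr[J_k(\theta)^{-1}\nabla^2p_k(z;\theta)]}{p_k(z;\theta)}
\end{equation}
and
\begin{equation}
\tilde T=\sum_{k=1}^N\Big[W_k(\theta_k^0)-\frac1L\sum_{l=1}^Ld_k(z_k(l);\theta_k^0)\Big].
\end{equation}
Node $k$ computes its bracket from its own data and its own marginal model. Hence $\tilde T$ and $T$ have the same communication cost, namely one consensus run on a scalar.

For the analysis we write $d(z_l)=\sum_kd_k(z_k(l);\theta_k^*)$. By A1 and A2, $\Ex\,d(z_l)=0$ and $\tau^2\equiv\Var\,d(z_l)\le CN^2$.

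\section{Finite-sample performance analysis}
\subsection{Theoretical results for general PDFs}
In each bound, $\sigma^2$ is the variance of the approximating variable, $\omega=\Lambda(\Sigma)/\sigma$, and
\[
\Psi(\varepsilon)=\min\{C\varepsilon^{1/7},\,C_\omega\varepsilon\}.
\]
Here $C_\omega$ depends only on $K$ and on a positive lower bound for $\omega$, and $C_0=\infty$. Thus the error tends to zero with $\varepsilon$ for every $\Sigma$. It is linear in $\varepsilon$ when $\omega$ is bounded away from zero, which we call the \emph{spectral condition}.

For the first theorem, put $\Delta=\theta^*-\theta^0$ and assume that, for all $k$,
\begin{equation}\label{eq:weak}
\|\Delta_k\|\le \frac K{\sqrt L},\qquad L\|\Delta\|^2\le K\|\Sigma\|_F,\qquad J_k(\theta_k^0)\succeq \frac IK,\qquad\|J_k(\theta_k^0)-J_k\|\le K\|\Delta_k\|.
\end{equation}
This holds automatically under $\Hip_0$. Under $\Hip_1$ it lets $\|\mu\|^2$ grow like the standard deviation of $\|g\|^2$, whereas $\|\mu\|$ is bounded in \cite{MRV}. It also gives $\sigma\asymp\|\Sigma\|_F$ for the law \eqref{eq:law}. The spectral condition then holds, for instance, if $\Sigma=I$ with $P\ge7$, or if $\|\Sigma\|\le\|\Sigma\|_F/3$.

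\begin{theorem}\label{th:main}
Assume \eqref{eq:weak}. For all $N$, all $L$ and every joint distribution of the sensors,
\begin{align}
\D\big(T,\|g+\mu\|^2\big)&\le\Psi\big(\sqrt{r/L}\big),\label{eq:T}\\
\D\big(\tilde T,\|g+\mu\|^2\big)&\le\Psi\big(\min\{r^{1/2},\,b_Lr^{1/4}\}/\sqrt L\big).\label{eq:Tt}
\end{align}
\end{theorem}

The next result describes $T$ itself outside the range of \eqref{eq:T}. It does not assume \eqref{eq:weak}. Let
\[
\lambda(z_l)=\sum_{k=1}^N\log\frac{p_k(z_k(l);\theta_k^*)}{p_k(z_k(l);\theta_k^0)},\qquad
y_l=2\lambda(z_l)+\frac{d(z_l)}L,\qquad m_L=\Big\|\max_{l\le L}|y_l-\Ex y_l|\Big\|_4 .
\]
The quantity $m_L$ is at most the sum of its single-node analogues, so it can be bounded from the marginals alone.

\begin{theorem}\label{th:second}
Assume $\Ex y_1^4<\infty$. Let $(g,Y)$ be jointly Gaussian with the mean and covariance of $(L^{-1/2}\sum_lx(l),\sum_ly_l)$. Then, with $\sigma^2=2\|\Sigma\|_F^2+L\Var\,y_1$,
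\begin{equation}\label{eq:second}
\D\big(T,\|g\|^2+Y\big)\le\Psi\Big(b_L\sqrt{\frac N{L\sigma}}+\frac{m_L}\sigma\Big).
\end{equation}
\end{theorem}

For example, take a fixed network and a fixed alternative, with $\Var\,\lambda>0$ and finite fourth moments of $\lambda$ and $d$. Then $\sigma\asymp\sqrt L$ and $m_L=O(L^{1/4})$, so the bound tends to zero. Under $\Hip_0$ we have $Y\sim\N(0,\tau^2/L)$, and this is the term missing from \eqref{eq:law}. The following corollary says exactly when it matters. Put $b'_L=\max_k\|\max_l|d_k(z_k(l);\theta_k^*)|\|_4$.

\begin{corollary}\label{cor:iff}
Consider a sequence of networks under $\Hip_0$, with a common $K$, such that $\sqrt r\,(b_L^2+b'_L)/L\to0$. Then
\[
\D(T,\|g\|^2)\to0\quad\text{if and only if}\quad\tau^2=o(L\|\Sigma\|_F^2).
\]
\end{corollary}
\begin{proof}
Here $m_L\le Nb_L'/L$ and $N/\sigma\le\sqrt r$, so the right side of \eqref{eq:second} tends to zero. It remains to compare $Q$ with $Q+\eta$, where $Q=(\|g\|^2-P)/(\sqrt2\|\Sigma\|_F)$ and $\eta=Y/(\sqrt2\|\Sigma\|_F)$. Put $\epsilon^2=\Var\,\eta=\tau^2/(2L\|\Sigma\|_F^2)$. If $\epsilon\to0$, then Chebyshev's inequality and \eqref{eq:CW} give $\D(Q+\eta,Q)\to0$.

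For the converse we prove a slightly more general bound. Let $Q$ be any centered Gaussian polynomial of degree at most two with unit variance, so that $\Ex Q^4\le15$. Let $\eta\sim\N(0,\epsilon^2)$ be defined on the same space. Fix a smooth compactly supported function $\chi$ that equals one on $[-1,1]$. For $A\ge1$, the function $f(u)=u^2\chi(u/A)$ satisfies $\int|f'|\le CA^2$ and $|f'(u)-2u|\le Cu^2/A$. Therefore
\begin{equation}\label{eq:low}
CA^2\,\D(Q+\eta,Q)\ge\Ex f(Q+\eta)-\Ex f(Q)=\int_0^1\Ex\,\eta f'(Q+s\eta)\,ds\ge2\Ex Q\eta+\epsilon^2-\frac{C\epsilon(1+\epsilon)^2}A .
\end{equation}
In our case $\Ex Q\eta=0$, by the symmetry $(g,Y)\mapsto(-g,-Y)$. Taking $A$ to be a large multiple of $(1+\epsilon)^2/\epsilon$ gives $\D(Q+\eta,Q)\ge c\,\epsilon^4/(1+\epsilon)^4$.
\end{proof}

If the sensors are pairwise independent, then $\Sigma=I$ and $\tau^2\le CN$. The $\chi^2_P$ null law of \cite[Corollary 1]{MRV} therefore holds in the whole range of Corollary \ref{cor:iff}, without mutual independence.

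\subsection{Limits on the network size}
In this subsection all nodes have the same one-parameter family, which satisfies A1--A3 with a fixed $K$ for all large $L$. We write $p$, $x$ and $d_1$ for the true PDF, the standardized score and the function $d_1(\cdot;\theta_1^*)$ of one node. Let $a_L$ be the largest number such that $\prob(|x|\ge a_L)\ge2/L$.

\begin{theorem}\label{th:lower}
Let $L\to\infty$ along any sequence, with $N$ depending on $L$.
\begin{itemize}
\item[a)] Suppose that $\Ex d_1^4<\infty$, that $d_1$ is not a multiple of $x$, and that $N\asymp L$. Under $\Hip_0$ there are joint PDFs with $\Sigma=I$ for which $\liminf\D(T,\|g\|^2)>0$.
\item[b)] For the family $\N(\theta,1)$, suppose that $N\le L$ and $N/\log^2L\to\infty$. There are alternatives and joint PDFs that satisfy \eqref{eq:weak} and the spectral condition, with $r\asymp N$, for which $\D(T,\|g+\mu\|^2)\ge c\sqrt{r/L}$ for all large $L$.
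\item[c)] Suppose that $\liminf Na_L^4/L^2>0$. Under $\Hip_0$ there are joint PDFs $\pi_{L,u}$, $u\in[0,1]$, that satisfy the spectral condition, have $r\asymp N$, and have the following property. For \emph{every} sequence of real statistics $V_L=V_L(z_1,\dots,z_L)$,
\[
\liminf_{L\to\infty}\ \sup_{u\in[0,1]}\D(V_L,\|g\|^2)>0,
\]
where the distribution of $V_L$ and the covariance of $g$ are both computed under $\pi_{L,u}$.
\end{itemize}
\end{theorem}

In c), the statistic may use all the raw data and the marginal model. Like $T$ and $\tilde T$, it may not depend on the joint PDF. The reference law does use the true $\Sigma$.

\begin{corollary}\label{cor:size}
Suppose that $\Ex d_1^4<\infty$, that $d_1$ is not a multiple of $x$, and that the tails are regular in the sense that $b_L=O(a_L)$. Say that a statistic is valid up to size $N_L$ if its distance $\D$ to $\|g\|^2$ under $\Hip_0$ tends to zero, uniformly over $N\le N_L$ and over all joint distributions. Then:
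\begin{itemize}
\item[i)] $T$ is valid up to size $N_L$ if and only if $N_L=o(L)$.
\item[ii)] Some statistic is valid up to size $N_L$ if and only if $N_L=o(L^2/b_L^4)$. In that case $\tilde T$ is valid.
\end{itemize}
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{th:main}, since $r\le N$. If one of the growth conditions fails, apply part a) or part c) of Theorem \ref{th:lower} along a subsequence.
\end{proof}

\subsection{Gaussian and non-Gaussian models}\label{sec:examples}
Corollary \ref{cor:size} applies to each of the following cases. In the first two, only the marginals are assumed to be Gaussian.

\subsubsection{Case 1; shift in the mean}
For $\N(\theta,1)$, $W_k(\theta_k^*)=L(\hat\theta_k-\theta_k^*)^2$ is $\chi^2_1$, so A3 holds. We have $d_k=(z-\theta)^2-1$ and $a_L\asymp b_L\asymp\sqrt{\log L}$. The critical size is $L^2/\log^2L$. In this case $\tilde T$ is, up to an affine map, the one-sample statistic of \cite{CQ}.

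\subsubsection{Case 2; change in the variance}
For $\N(0,\theta)$, $W_k(\theta_k^*)=L(s-1-\log s)$, where $Ls=L\hat\theta_k/\theta_k^*$ is $\chi^2_L$. Chernoff's bound gives $\prob(W_k(\theta_k^*)>u)\le2e^{-u/2}$, so A3 holds. We have $d_k=(z^4/\theta^2-6z^2/\theta+3)/2$ and $a_L\asymp b_L\asymp\log L$. The critical size is $L^2/\log^4L$.

\subsubsection{Case 3; Cauchy noise}
We first give a general criterion for A3, up to a change of $K$. Suppose that $\Theta_k$ is compact and convex, with diameter at most $K$, and contains the ball in A1. Suppose that $\ell_k$ is twice continuously differentiable on $\Theta_k$, and that its first two derivatives have an envelope with $q$-th moment at most $K$, where $q=M_k+4$. Suppose also that the Kullback--Leibler divergence from $\theta_k^*$ to $\theta$ is at least $\|\theta-\theta_k^*\|^2/K$.

Let $V=\sup_\theta\|L^{-1/2}\sum_l(\nabla\ell_k-\Ex\nabla\ell_k)\|$. The Morrey and Marcinkiewicz--Zygmund inequalities give $\Ex V^q\le C$. With $e=\sqrt L\|\hat\theta_k-\theta_k^*\|$, we have $0\le W_k(\theta^*_k)/2\le Ve-e^2/K$. Hence $e\le KV$ and $W_k(\theta_k^*)\le KV^2/2$, which proves A3.

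This covers the Cauchy location family on a compact interval with $\theta_k^*$ in its interior. Its score is bounded, so the critical size is exactly $L^2$. The correction is $d_k=4(3v^2-1)/(1+v^2)^2$ with $v=z-\theta$. It differs from the diagonal term $x^2-1$ because the Hessian also contributes.

\section{Application to spectrum sensing}
In the spectrum sensing problem of \cite{MRV}, log-normal shadowing makes each normalized SNR measurement Gaussian, and the network tests its mean. If the measurements are jointly Gaussian with known variances, \eqref{eq:law} is exact. We show what can happen when only the marginals are Gaussian.

Take unit variances, let $\varphi$ be the standard normal PDF, and let $m\approx0.6745$ be the median of $|z_k(l)|$ under $\Hip_0$. In each time slot a fair coin selects a calm or a disturbed state for the whole network. Given the state, the sensors draw independently from $\varphi$ conditioned on $|z|\le m$ or on $|z|>m$, respectively. The measurements are standard normal and uncorrelated, so \eqref{eq:law} predicts a $\chi^2_N$ law.

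Here $\tau^2=2N+N(N-1)\beta^2$ with $\beta=4m\varphi(m)\approx0.857$. By symmetry, $Y$ is uncorrelated with $g$, and hence independent of it. If $N/L\to a\in(0,\infty)$, Theorems \ref{th:main} and \ref{th:second} give
\[
\frac{T-N}{\sqrt{2N}}\Rightarrow\N\Big(0,1+\frac{a\beta^2}2\Big),\qquad\frac{\tilde T-N}{\sqrt{2N}}\Rightarrow\N(0,1).
\]
Take $a=10$ and the $\chi^2_N$ threshold for a false alarm probability of $0.01$. The actual false alarm probability tends to about $0.14$ for $T$, and to $0.01$ for $\tilde T$.

\section{Concluding remarks}
Under arbitrary spatial dependence, the limit law of the L-MP statistic is reliable for networks of size $o(L)$. One locally computed term extends this to $o(L^2/b_L^4)$, which is the largest range any statistic can achieve in the setting of Corollary \ref{cor:size}. We have not shown that the rate in \eqref{eq:Tt} is optimal, and we have not optimized the exponent $1/7$ or the spectral condition. Local nuisance parameters, and thresholds for an unknown $\Sigma$, are left for future work.

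\appendices
\section{Proof of Theorems \ref{th:main} and \ref{th:second}}
We use three standard inequalities. For a real random variable $X$, put $\varphi_X(t)=\Ex e^{itX}$ and $\mathcal C_X(u)=\sup_a\prob(|X-a|\le u)$. For all $X,X'$ and $u>0$, Esseen's concentration and smoothing inequalities \cite[Chs.~III and V]{Petrov} state that
\begin{align}
\mathcal C_X(u)&\le Cu\int_{|t|\le1/u}|\varphi_X(t)|\,dt,\label{eq:conc}\\
\D(X,X')&\le C\int_{|t|\le1/u}\frac{|\varphi_X(t)-\varphi_{X'}(t)|}{|t|}\,dt+C\,\mathcal C_{X'}(u).\label{eq:smooth}
\end{align}
If $Q$ is a polynomial of degree at most two in a Gaussian vector and $\Var\,Q=1$, the Carbery--Wright inequality \cite{CW} gives
\begin{equation}\label{eq:CW}
\mathcal C_Q(u)\le C\sqrt u.
\end{equation}
The constants in these three inequalities are absolute.

We say that a random variable has \emph{degree three} if it is a sum of square-integrable functions, each of which depends on at most three of $z_1,\dots,z_L$.

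\subsection{Expansion of the statistic}
\begin{lemma}\label{lem:exp}
Under A1--A3,
\begin{equation}\label{eq:exp}
\sum_{k=1}^NW_k(\theta_k^*)=P+\frac1L\sum_{l\ne m}x(l)^Tx(m)+\frac1L\sum_ld(z_l)+R+R',
\end{equation}
where $R$ has degree three, $\Ex R^2\le CN\|\Sigma\|_F/L$ and $\Ex|R'|\le CN/L$.
\end{lemma}
\begin{proof}
\emph{Step 1: one node.} We drop the index $k$ and write $x_l$ for $x_k(l)$. Let $\ell_l^{(j)}$ be the $j$-th derivative of the $l$-th log-likelihood at $\theta^*$, in the coordinates $J^{1/2}(\theta-\theta^*)$. Put $h_l=\ell^{(2)}_l+I$ and $\kappa=\Ex\ell_l^{(3)}$. Let $S,H,H_3,H_4$ be $L^{-1/2}$ times the sums of the centered variables $x_l$, $h_l$, $\ell_l^{(3)}-\kappa$ and $B(z(l))-\Ex B$, respectively. Put $\hat v=\sqrt LJ^{1/2}(\hat\theta-\theta^*)$ and
\[
Z=1+\|S\|+\|\hat v\|+\|H\|+\|H_3\|+|H_4|.
\]
By A1--A3, $\Ex Z^4\le C$.

Let $f(v)$ be twice the increment of the log-likelihood from $\theta^*$ to $\theta^*+J^{-1/2}v/\sqrt L$. On the event $E=\{Z\le K^{-3/2}\sqrt L\}$, the points $v=S$ and $v=\hat v$ correspond to parameters in the ball of A1, and $L^{-1}\sum_lB(z(l))\le C$. At both points, Taylor's formula gives
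\[
f(v)=\|S\|^2-\|v-S\|^2+L^{-1/2}G(v)+O(Z^4/L),\qquad G(v)=v^THv+\tfrac13\kappa[v,v,v].
\]
Moreover,
\[
L^{-1/2}|G(\hat v)-G(S)|\le CL^{-1/2}Z^2\|\hat v-S\|\le\|\hat v-S\|^2+CZ^4/L.
\]
Since $f(S)\le f(\hat v)=W(\theta^*)$, it follows that $|W(\theta^*)-\|S\|^2-L^{-1/2}G(S)|\le CZ^4/L$ on $E$.

On $E^c$ we have $\|S\|^2+L^{-1/2}|G(S)|\le CZ^4/L$. Also $\prob(E^c)\le C/L^2$, so A3 and the Cauchy--Schwarz inequality give $\Ex W(\theta^*)\ind_{E^c}\le C/L$. Thus
\begin{equation}\label{eq:one}
\big\|W(\theta^*)-\|S\|^2-L^{-1/2}G(S)\big\|_1\le C/L.
\end{equation}

\emph{Step 2: the cubic term.} With $\tilde h_n=h_n+\frac13\kappa[x_n,\cdot,\cdot]$, we have $G(S)=L^{-3/2}\sum_{l,m,n}x_l^T\tilde h_nx_m$. For scalar sequences,
\[
\sum_{l,m,n}\alpha_l\beta_m\gamma_n=\sum_{l,m,n\text{ distinct}}\alpha_l\beta_m\gamma_n+\sum_l\alpha_l\beta_l\sum_n\gamma_n+\sum_l\alpha_l\gamma_l\sum_m\beta_m+\sum_m\beta_m\gamma_m\sum_l\alpha_l-2\sum_l\alpha_l\beta_l\gamma_l.
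\]
Apply this to the entries $(x_l)_i$, $(x_m)_j$ and $(\tilde h_n)_{ij}$, which are centered and have bounded fourth moments. Replace each sum of pairwise products by its mean, and discard the last sum. By the Cauchy--Schwarz inequality, the change has $L^1$ norm at most $CL$. Since $\Ex x_lx_l^T=I$, we obtain
\[
\Big\|G(S)-L^{-3/2}\sum_{l,m,n\text{ distinct}}x_l^T\tilde h_nx_m-\tr H-a^TS\Big\|_1\le CL^{-1/2}
\]
for a deterministic vector $a$ with $\|a\|\le C$. In addition, the definition of $d_k$ gives
\[
\|S\|^2+L^{-1/2}\tr H=M_k+\frac1L\sum_{l\ne m}x_l^Tx_m+\frac1L\sum_ld_k(z_k(l);\theta_k^*).
\]

\emph{Step 3: the sum over nodes.} Restore the index $k$, and stack the vectors $a$ into $\bar a\in\R^P$. Steps 1 and 2 prove \eqref{eq:exp} with $\Ex|R'|\le CN/L$ and
\[
R=\frac1L\sum_l\bar a^Tx(l)+\frac1{L^2}\sum_{l,m,n\text{ distinct}}u_{lmn},\qquad u_{lmn}=\sum_kx_k(l)^T\tilde h_{k,n}\,x_k(m).
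\]
The first term has second moment $\bar a^T\Sigma\bar a/L\le CN\|\Sigma\|_F/L$. The kernel $u$ is centered in each argument, so terms with different index sets are orthogonal. The second term therefore has second moment at most $6\Ex u_{123}^2/L$. Write $\Sigma_{kj}$ for the blocks of $\Sigma$. The independence of the three time slots gives
\[
\Ex u_{123}^2=\sum_{k,j}\Ex\,\tr\big(\tilde h_{k,3}\Sigma_{kj}\tilde h_{j,3}\Sigma_{jk}\big)\le\sum_{k,j}\Ex\big[\|\tilde h_{k,3}\|\,\|\tilde h_{j,3}\|\big]\|\Sigma_{kj}\|_F^2\le C\|\Sigma\|_F^2.
\]
Since $\|\Sigma\|_F\le P\le KN$, the lemma follows.
\end{proof}

\subsection{Approximation by a Gaussian quadratic form}
\begin{lemma}\label{lem:BE}
Let $\zeta_l=\zeta(z_l)\in\R$ and $\xi_l=\xi(z_l)\in\R^P$ be centered, and put $w_l=\max\{|\zeta_l|,\|\xi_l\|\}$. Suppose that, for some $\delta>0$,
\begin{equation}\label{eq:tail}
L\,\Ex\,w_1^4\ind\{w_1>\delta\}\le\delta^2.
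\end{equation}
Let $(\eta,g)$ be centered Gaussian with the covariance of $(\sum_l\zeta_l,\sum_l\xi_l)$, and let $\Gamma$ be the covariance of $g$. Put
\[
U=\sum_l\zeta_l+\sum_{l\ne m}\xi_l^T\xi_m,\qquad Q=\eta+\|g\|^2-\tr\Gamma,
\]
and suppose that $\Var\,Q=\Ex\eta^2+2\|\Gamma\|_F^2=1$. Let $R$ have degree three with $\Ex R^2\le\delta^2$, and let $\Ex|R'|\le\delta^2$. Then $\D(U+R+R',Q)\le C\delta^{1/7}$, with $C$ absolute. If $\Lambda(\Gamma)\ge\omega>0$, then also $\D(U+R+R',Q)\le C_\omega\delta$, with $C_\omega$ depending only on $\omega$.
\end{lemma}
\begin{proof}
We may assume $\delta\le1/20$. Put $s=L\Ex w_1^2$. Then $1\le s+2s^2$, so $s\ge1/2$. By \eqref{eq:tail},
\[
1/4\le L^2\Ex w_1^4\le(L\delta^2)^2+L\delta^2.
\]
Hence $1/L\le5\delta^2$. In particular $L\ge80$, and $n\equiv\lfloor(L-1)/16\rfloor\ge L/20$.

Let $(\zeta_l^\circ,\xi^\circ_l)$ be iid centered Gaussian vectors with the covariance of $(\zeta_l,\xi_l)$, independent of the data. Let $U^\circ$ be the corresponding version of $U$. We can realize $Q$ as $U^\circ+R^\circ$, where $R^\circ=\sum_l\|\xi_l^\circ\|^2-\tr\Gamma$ and $\Ex(R^\circ)^2=2\|\Gamma\|_F^2/L\le5\delta^2$.

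\emph{Step 1: moments.} Let $v(\xi)=\xi^T\Gamma\xi$, so that $v(\xi)\le\|\xi\|^2$. We have
\[
L\Ex\zeta_1^2\le1,\qquad L\Ex v(\xi_1)=L^2\Ex(\xi_1^T\xi_2)^2=\|\Gamma\|_F^2\le1.
\]
Splitting according to whether $w_1$ and $w_2$ exceed $\delta$, we get from \eqref{eq:tail}
\[
L\Ex\zeta_1^4\le2\delta^2,\qquad L\Ex v(\xi_1)^2\le2\delta^2,\qquad L^2\Ex(\xi_1^T\xi_2)^4\le4\delta^4.
\]
In the last bound, the case $w_2\le\delta<w_1$ uses $(\xi_1^T\xi_2)^4\le\delta^2w_1^2(\xi_1^T\xi_2)^2$, followed by integration over $\xi_2$. For the Gaussian vectors, $L\Ex(\zeta_1^\circ)^4$ and $L\Ex v(\xi_1^\circ)^2$ are at most $3/L\le15\delta^2$. Also, $\Ex(\xi^T\xi_2^\circ)^4=3v(\xi)^2/L^2$ for fixed $\xi$.

Now let each index carry either its original or its Gaussian vector, and let $S_A=\sum_{m\in A}\xi_m$ with $l\notin A$. Then $L\Ex(\xi_l^TS_A)^2\le1$ and
\[
L\Ex(\xi_l^TS_A)^4\le3L\Ex v(\xi_l)^2+L\sum_{m\in A}\Ex(\xi_l^T\xi_m)^4\le C\delta^2.
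\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:third}
L\Ex|\zeta_l|^3+L\Ex|\xi_l^TS_A|^3\le C\delta.
\end{equation}

\emph{Step 2: replacement.} Let $\psi(t)\le1$ be the supremum of
\[
\Big|\Ex\exp\Big(it\sum_{l\ne m\le2n}\xi_l^T\xi_m+i\sum_{l\le2n}f_l(\zeta_l,\xi_l)\Big)\Big|
\]
over all real measurable functions $f_l$, and over the two choices of an entirely original or an entirely Gaussian sample.

Replace the original vectors by the Gaussian ones, one index at a time. At index $l$ the statistic is $U_{-l}+D$, where $U_{-l}$ does not involve that index and $D=\zeta_l+2\xi_l^T\sum_{m\ne l}\xi_m$. Expand $e^{itD}$ to second order. The resulting terms have the same expectation for both versions of index $l$. The remainder is
\[
\frac{(it)^3}2\int_0^1(1-u)^2\,\Ex\big[D^3e^{it(U_{-l}+uD)}\big]du.
\]
At least $8n$ of the other indices are of the same type. Choose four disjoint blocks $A_1,\dots,A_4$ of $2n$ such indices. Write $D=D_0+\dots+D_4$, where $D_j=2\xi_l^TS_{A_j}$ for $j\ge1$. Each monomial in the expansion of $D^3$ omits at least one block. Conditionally on everything outside that block, the monomial is constant and the mean of the exponential has modulus at most $\psi(t)$. H\"older's inequality and \eqref{eq:third}, summed over $l$, give
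\begin{equation}\label{eq:lind}
|\varphi_U(t)-\varphi_{U^\circ}(t)|\le C\delta|t|^3\psi(t).
\end{equation}
In particular, $|\varphi_{U+R+R'}(t)-\varphi_Q(t)|\le C\delta(|t|+|t|^3)$. The first claim follows from \eqref{eq:smooth} and \eqref{eq:CW} with $u=\delta^{2/7}$.

\emph{Step 3: decay of $\psi$.} From now on $\Lambda(\Gamma)\ge\omega$, so $\omega\le1$, and constants may depend on $\omega$. We show that
\begin{equation}\label{eq:decay}
\psi(t)^2\le C|t|^{-6.3},\qquad1\le|t|\le1/\delta.
\end{equation}
We will use the following fact. If a covariance matrix has eigenvalues $\gamma_j$ and $\Lambda\ge\omega$, then
\begin{equation}\label{eq:prod}
\prod_j(1+a^2\gamma_j^2)\ge\frac{(a\omega)^{14}}{7!}.
\end{equation}
To see this, keep the terms of order $a^{14}$, and note that a sum of the $\gamma_j^2$ that omits at most six terms is at least $\omega^2$.

Let $h(y)=\Ex e^{iy^T\xi_1}$, and let $\tilde S$ be a sum of $n$ independent copies of $\xi_1-\xi_2$. In the definition of $\psi$, integrate first over the first $n$ indices and apply the Cauchy--Schwarz inequality. Write the squared modulus using an independent copy of these $n$ vectors. All terms that involve only the last $n$ indices cancel. Integrating over those indices then gives
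\begin{equation}\label{eq:sym}
\psi(t)^2\le\max\Ex|h(2t\tilde S)|^n,
\end{equation}
where the maximum is over the two types of sample. For the Gaussian sample the expectation equals $\prod_j(1+8t^2n^2\gamma_j^2/L^2)^{-1/2}$, which is at most $C|t|^{-7}$ by \eqref{eq:prod}.

For the original sample, put $\rho^2=32\delta^2/\omega$. Let $\nu$ be $L$ times the distribution of $\xi_1-\xi_2$, restricted to the ball of radius $\rho$. Define
\[
\Phi(y)=\int(1-\cos u^Ty)\,\nu(du),\qquad\Gamma'=\int uu^T\nu(du).
\]
Then $0\preceq\Gamma'\preceq2\Gamma$, and \eqref{eq:tail} gives
\[
\tr(2\Gamma-\Gamma')\le8L\Ex w_1^2\ind\{w_1>\rho/2\}\le32\delta^2/\rho^2=\omega.
\]
Since $\Lambda$ is $1$-Lipschitz for the Frobenius norm, $\Lambda(\Gamma')\ge\omega$.

Put $p=|t|^{-1/10}/40$. We have $|h|^2\le e^{-\Phi/L}$ and $n\ge2pL$, so $|h|^n\le e^{-p\Phi}$. The measure $\nu$ is symmetric, so $e^{-p\Phi}$ is the characteristic function of a compound Poisson vector $\Pi$ with L\'evy measure $p\nu$. Taking $\Pi$ independent of $\tilde S$,
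\begin{equation}\label{eq:swap}
\Ex|h(2t\tilde S)|^n\le\Ex e^{2it\tilde S^T\Pi}=\Ex|h(2t\Pi)|^{2n}\le\Ex e^{-p\Phi(2t\Pi)}.
\end{equation}

Let $q=91$ and $F(y)=\int(u^Ty)^{2q}\nu(du)$. For all real $a$, $1-\cos a\ge(a^2-a^{2q})/4$. Considering the cases $F(y)\le1$ and $F(y)>1$ separately, we get
\begin{equation}\label{eq:quad}
e^{-p\Phi(y)}\le2e^{-p\,y^T\Gamma'y/4}+F(y).
\end{equation}
Let $g'\sim\N(0,\Gamma')$ be independent of $\Pi$. Then
\[
\Ex e^{-pt^2\Pi^T\Gamma'\Pi}=\Ex e^{it\sqrt{2p}\,\Pi^Tg'}=\Ex e^{-p\Phi(t\sqrt{2p}\,g')}.
\]
Applying \eqref{eq:quad} twice therefore gives
\begin{equation}\label{eq:three}
\Ex e^{-p\Phi(2t\Pi)}\le4\,\Ex e^{-p^2t^2g'^T\Gamma'g'/2}+2\,\Ex F(t\sqrt{2p}\,g')+\Ex F(2t\Pi).
\end{equation}
By \eqref{eq:prod} for $\Gamma'$, the first term is at most $C(p|t|)^{-7}\le C|t|^{-6.3}$.

For the other two terms, fix $u$ with $\|u\|\le\rho$ and put $v'=u^T\Gamma'u\le2\rho^2$. The odd cumulants of $u^T\Pi$ vanish, and its cumulant of order $2j$ lies between $0$ and $pv'\rho^{4(j-1)}$. Hence
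\[
\Ex(u^T\Pi)^{2q}\le Cpv'(pv'+\rho^4)^{q-1}.
\]
The same bound holds for the Gaussian variable $\sqrt p\,u^Tg'$. We have $\int v'\,d\nu=\|\Gamma'\|_F^2\le2$ and $|t|\delta\le1$. The last two terms of \eqref{eq:three} are thus at most
\[
Ct^2(pt^2\delta^2+t^2\delta^4)^{q-1}\le Ct^2(p+t^{-2})^{90}\le C|t|^{-7}.
\]
Together with \eqref{eq:sym} and \eqref{eq:swap}, this proves \eqref{eq:decay}.

\emph{Step 4: the remainders.} By \eqref{eq:decay}, $\int_{|t|\le1/\delta}(1+t^2)\psi(t)\,dt\le C$. Condition on the data outside any block of $2n$ indices. The conditional characteristic function of $U$ is bounded in modulus by $\psi$. Applying \eqref{eq:conc} at the scale $\max\{u,\delta\}$ gives, for all $u\ge0$,
\begin{equation}\label{eq:cc}
\sup_a\prob(|U-a|\le u\mid\text{data outside the block})\le C(u+\delta).
\end{equation}
The same holds for $U^\circ$. In particular $\mathcal C_{U^\circ}(\delta)\le C\delta$, so \eqref{eq:smooth} and \eqref{eq:lind} give $\D(U,U^\circ)\le C\delta$.

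We treat $R$ as in \cite[Sec.~3.1]{LLSSX}. Fix four disjoint blocks of $2n$ indices. Each component of the Hoeffding decomposition of $R$ involves at most three indices, so it omits some block. Assign it to the first block that it omits. This gives $R=R_1+\dots+R_4$, where $R_j$ does not depend on block $j$ and, by orthogonality, $\|R_j\|_2\le\delta$. By \eqref{eq:cc},
\[
\D(U+R,U)\le\sup_a\prob(|U-a|\le|R|)\le\sum_{j=1}^4\sup_a\prob(|U-a|\le4|R_j|)\le C\delta.
\]
The same argument applied to $R^\circ$ gives $\D(Q,U^\circ)\le C\delta$. Finally, Markov's inequality gives
\[
\D(U+R+R',U^\circ)\le\D(U+R,U^\circ)+\prob(|R'|>\delta)+\mathcal C_{U^\circ}(\delta)\le C\delta.\qedhere
\]
\end{proof}

Condition \eqref{eq:tail} holds in each of the two cases
\begin{equation}\label{eq:two}
L\Ex w_1^4\le\delta^2\qquad\text{or}\qquad2\,\Ex\max_lw_l^4\le\delta^4\le1.
\end{equation}
The first case is immediate. In the second, $\prob(\max_lw_l>\delta)\le1/2$. Considering the disjoint events on which exactly one $w_l$ exceeds $\delta$, we get $\Ex\max_lw_l^4\ge\frac L2\Ex w_1^4\ind\{w_1>\delta\}$.

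\subsection{Distribution of $T$ and $\tilde T$}
We apply Lemma \ref{lem:BE} to the statistic, centered and divided by $\sigma$, with $\xi_l=x(l)/\sqrt{L\sigma}$. Then $\Gamma=\Sigma/\sigma$. By Minkowski's inequality over the nodes,
\begin{equation}\label{eq:mink}
L\Ex\|\xi_1\|^4\le\frac{CN^2}{L\sigma^2},\qquad\Ex\max_l\|\xi_l\|^4\le\Big(\frac{Nb_L^2}{L\sigma}\Big)^2.
\end{equation}
In both theorems $\sigma\ge\|\Sigma\|_F$. Hence remainders that satisfy the bounds of Lemma \ref{lem:exp} also satisfy
\begin{equation}\label{eq:rem}
\Ex(R/\sigma)^2+\Ex|R'/\sigma|\le\frac{CN}{L\sigma}\le\frac{C\sqrt r}L.
\end{equation}
Whenever the value of $\delta$ chosen below exceeds one, the claimed bound is trivial.

\begin{proof}[Proof of Theorem \ref{th:second}]
We have the identity $T=2\sum_l\lambda(z_l)+\sum_kW_k(\theta_k^*)$. With $\zeta_l=(y_l-\Ex y_l)/\sigma$, Lemma \ref{lem:exp} gives
\[
T=P+L\Ex y_1+\sigma U+R+R'.
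\]
The variable $\|g\|^2+Y$ of the theorem is distributed as $P+L\Ex y_1+\sigma Q$. Take $\delta=C(b_L\sqrt{N/(L\sigma)}+m_L/\sigma)$. The hypotheses of Lemma \ref{lem:BE} follow from the second case of \eqref{eq:two}, from \eqref{eq:mink} and \eqref{eq:rem}, and from $b_L\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume $L\ge K^4$, so that $\theta_k^0$ lies in the ball of A1. Let $S=L^{-1/2}\sum_lx(l)$, with blocks $S_k$. By Taylor's formula at $\theta_k^*$, the contribution of node $k$ to $2\sum_l\lambda(z_l)$ is
\[
2\sqrt L\,\Delta_k^TJ_k^{1/2}S_k+L\Delta_k^TJ_k\Delta_k,
\]
up to an error with $L^2$ norm at most $C(\sqrt L\|\Delta_k\|^2+L\|\Delta_k\|^3)\le C\sqrt L\|\Delta_k\|^2$. By \eqref{eq:weak}, replacing $J_k$ with $J_k(\theta_k^0)$ adds an error of the same order. Summing over $k$,
\begin{equation}\label{eq:e1}
\Big\|2\sum_l\lambda(z_l)-2\mu^TS-\|\mu\|^2\Big\|_2\le C\sqrt L\|\Delta\|^2\le\frac{C\|\Sigma\|_F}{\sqrt L}\le C\sqrt{\frac{N\|\Sigma\|_F}L}.
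\end{equation}
Also, $|d_k(z;\theta_k^*)-d_k(z;\theta_k^0)|\le C\|\Delta_k\|(1+B_k(z))^2$. Hence
\begin{equation}\label{eq:e2}
\Big\|\frac1L\sum_{l,k}\big[d_k(z_k(l);\theta_k^*)-d_k(z_k(l);\theta_k^0)\big]\Big\|_2\le C\sqrt N\|\Delta\|\le C\sqrt{\frac{N\|\Sigma\|_F}L}.
\end{equation}
The variables in \eqref{eq:e1} and \eqref{eq:e2} are sums of functions of single time slots, so they can be included in $R$. With $\zeta_l=2\mu^Tx(l)/(\sigma\sqrt L)$, we obtain
\begin{align*}
\tilde T&=P+\|\mu\|^2+\sigma U+\tilde R+R',\\
T&=P+\|\mu\|^2+\sigma U+\frac1L\sum_ld(z_l)+R+R'.
\end{align*}
Here $R$, $\tilde R$ and $R'$ satisfy the bounds of Lemma \ref{lem:exp}. The variable $\|g+\mu\|^2$ is distributed as $P+\|\mu\|^2+\sigma Q$, where $\sigma^2=2\|\Sigma\|_F^2+4\mu^T\Sigma\mu$.

By \eqref{eq:weak}, $\|\mu\|^2\le C\sigma$, so $w_l\le C\|\xi_l\|$. Recall that $N/\sigma\le\sqrt r$. The term $(L\sigma)^{-1}\sum_ld(z_l)$ has second moment $\tau^2/(L\sigma^2)\le Cr/L$, and we include it in the remainder of degree three. By the first case of \eqref{eq:two}, Lemma \ref{lem:BE} applies to both $T$ and $\tilde T$ with $\delta=C\sqrt{r/L}$. For $\tilde T$ that term is absent, and by the second case of \eqref{eq:two} the lemma also applies with $\delta=Cb_Lr^{1/4}/\sqrt L$.
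\end{proof}

\section{Proof of Theorem \ref{th:lower}}
In this appendix constants may depend on the family and on the constants implicit in the assumptions on $N$. For a function $\phi$ with $|\phi|\le1$ and $\Ex\phi=0$, the joint PDF
\begin{equation}\label{eq:mix}
\tfrac12\big((1+\phi)p\big)^{\otimes N}+\tfrac12\big((1-\phi)p\big)^{\otimes N}
\end{equation}
has all its marginals equal to $p$. For centered functions $f_1,f_2$ evaluated at two different nodes, the covariance is $\Ex[\phi f_1]\,\Ex[\phi f_2]$. This mixture plays the role of the scale mixtures in \cite{FK,NSSU}, but it preserves a prescribed marginal.

\subsection{The range of the uncorrected statistic}
The functions $1,x,d_1$ are linearly independent. The map $\phi\mapsto(\Ex\phi,\Ex\phi x,\Ex\phi d_1)$ therefore sends the bounded functions onto $\R^3$. Choose $\phi$ with $|\phi|\le1$, $\Ex\phi=\Ex\phi x=0$ and $\beta\equiv\Ex\phi d_1>0$. Under \eqref{eq:mix}, $\Sigma=I$ and $\tau^2\ge N^2\beta^2$. Thus $\tau^2/(L\|\Sigma\|_F^2)\ge\beta^2N/L$ is bounded away from zero.

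Finite fourth moments give $b_L^4=o(L)$ and $b'_L=O(L^{1/4})$. Since $r=N\asymp L$, Corollary \ref{cor:iff} applies along every subsequence. This proves a).

\subsection{The rate of the uncorrected statistic}
Here $x=z-\theta^*_1$ and $d_1=x^2-1$. As above, choose centered functions $\phi_1,\phi_2$ of $x$, bounded by $1/2$, such that
\[
\Ex\phi_1d_1=\Ex\phi_2x=\beta>0,\qquad\Ex\phi_1x=\Ex\phi_2d_1=0.
\]
Use \eqref{eq:mix} with $\phi=\phi_1+N^{-1/4}\phi_2$, and take $\Delta_k=N^{-1/4}L^{-1/2}$ for all $k$. The off-diagonal entries of $\Sigma$ equal $\beta^2/\sqrt N$. Hence $\Lambda(\Sigma)\asymp\|\Sigma\|_F\asymp\sqrt N=\|\mu\|^2$. So \eqref{eq:weak} and the spectral condition hold, and $r\asymp N$.

In Theorem \ref{th:second} we now have $\|g\|^2+Y=\|g+\mu\|^2+\eta$, where $\eta$ is the Gaussian counterpart of $L^{-1}\sum_ld(z_l)$. It satisfies
\[
\Var\,\eta\le\frac{2N^2}L,\qquad\mathrm{Cov}(\|g+\mu\|^2,\eta)=2\,\mathrm{Cov}(\mu^Tg,\eta)=\frac{2\beta^2(N-1)\sqrt N}{\sqrt L}.
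\]
Center $\|g+\mu\|^2$, and divide it and $\eta$ by its standard deviation, which is of order $\sqrt N$. In \eqref{eq:low} we then have $\epsilon\le C\sqrt{N/L}\le C$ and $\Ex Q\eta\ge c\sqrt{N/L}$. A large constant $A$ gives
\[
\D(\|g\|^2+Y,\|g+\mu\|^2)\ge c\sqrt{N/L}.
\]
On the other hand, in \eqref{eq:second} we have $\sigma\asymp\sqrt N$ and $m_L\le CN(\Delta_1\sqrt{\log L}+L^{-1}\log L)$. Therefore
\[
\D(T,\|g\|^2+Y)\le C\Big(N^{1/4}\sqrt{\frac{\log L}L}+\frac{\sqrt N\log L}L\Big)=o\big(\sqrt{N/L}\big).
\]
The triangle inequality proves b).

\subsection{The range of an arbitrary statistic}
We construct joint PDFs that differ only in rare time slots. The characteristic function of any statistic is then, in the limit, an entire function of the parameter $u$. That of $\|g\|^2$ is not.

Fix $\alpha>0$ such that $Na_L^4\ge16\alpha^2L^2$ for all large $L$. Since $a_L^4\le L\Ex x^4$, we have $N\to\infty$. Define $\gamma>0$ by $\gamma^2=\alpha L/\sqrt N$, so that $2\gamma\le a_L$. Changing the sign of $x$ does not affect $\Sigma$, so we may assume $\prob(x\ge a_L)\ge1/L$.

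The conditional PDF given $\{x\ge a_L\}$ is at most $Lp$, and under it $x$ has mean at least $a_L$. Mixing it with $p$, we obtain a PDF $q\le Lp$ under which $x$ has mean exactly $2\gamma$. Put
\[
\bar q=\frac{p+q}2,\qquad p_0=\frac{Lp-\bar q}{L-1}.
\]
Both are PDFs, and the means of $x$ under them are $\gamma$ and $-\gamma/(L-1)$. For $u\in[0,1]$, define
\begin{equation}\label{eq:pi}
\pi_{L,u}=\Big(1-\frac1L\Big)p_0^{\otimes N}+\frac{1-u}L\,\bar q^{\otimes N}+\frac u{2L}\big(p^{\otimes N}+q^{\otimes N}\big).
\end{equation}
Every marginal of $\pi_{L,u}$ is $p$. Every off-diagonal entry of $\Sigma$ equals
\[
\rho_u=\frac{\gamma^2}L\Big(\frac1{L-1}+(1-u)+2u\Big),\qquad\text{so that}\qquad\sqrt N\rho_u\to\alpha_u\equiv\alpha(1+u).
\]
The eigenvalues of $\Sigma$ are $1+(N-1)\rho_u$, which is simple, and $1-\rho_u$. Thus $\Lambda(\Sigma)\asymp\|\Sigma\|_F\asymp\sqrt N$, which gives the spectral condition and $r\asymp N$. By the central limit theorem,
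\[
\frac{\|g\|^2-N}{\sqrt N}\Rightarrow\alpha_u(Z_1^2-1)+\sqrt2\,Z_2,
\]
where $Z_1,Z_2$ are independent standard normal variables. At $t=1$, the characteristic function of this limit is $e^{-1-i\alpha_u}(1-2i\alpha_u)^{-1/2}$.

Suppose that c) fails for some statistics $V_L$. Along a subsequence, $(V_L-N)/\sqrt N$ then has this same weak limit for every $u\in[0,1]$. Consider
\[
F_L(u)=\int e^{i(V_L-N)/\sqrt N}\,\pi_{L,u}^{\otimes L}.
\]
By \eqref{eq:pi}, $\pi_{L,u}=\pi_{L,0}+(u/L)\chi_L$, where $\chi_L$ does not depend on $u$ and $\int|\chi_L|\le2$. Hence $F_L$ is a polynomial in $u$, and
\[
|F_L(u)|\le(1+2|u|/L)^L\le e^{2|u|}\qquad\text{for all }u\in\mathbb C.
\]
By Montel's theorem, a further subsequence converges to an entire function $F$. For $u\in[0,1]$ it satisfies
\[
(1-2i\alpha_u)\,F(u)^2=e^{-2-2i\alpha_u}.
\]
Both sides are entire in $u$, so the identity holds on all of $\mathbb C$. At the point where $2i\alpha_u=1$, the left side vanishes and the right side does not. This contradiction proves c).\hfill$\square$

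\end{document}
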